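# On the Performance Limits of Linear Scalar Coding Over Compound MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domanovitz and Erez showed that, with one receive antenna, a scalar code with linear pre- and post-processing comes within 0.39 bits/symbol of the white-input mutual information. This work determines how far that guarantee extends to $M$ transmit and $N$ receive antennas, with rates computed, as there, from signal-to-interference-plus-noise ratios. Let $n=\min(M,N)$ and $\mathcal H_n=1+\frac12+\dots+\frac1n$. The best rate that can be guaranteed over all channels with white-input mutual information at least $C$ lies between $C/\mathcal H_n-n$ and $C/\mathcal H_n+5n$ nats. The upper bound holds for every block length, symbol rate, power allocation and randomization. If $L$ scalar codes are decoded successively in a fixed order, the optimal fraction of $C$ as $C\to\infty$ is $2L/(2L+1)$ for $n=2$. For large $n$, the number of codes necessary and sufficient to make this limiting fraction at least $\eta\in(0,1)$ is $(1+o(1))\ln n/(1/\eta-1+\ln\eta)$, whereas D-BLAST uses a number linear in $n$.

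## I. Introduction

Consider an open-loop multiple-input multiple-output (MIMO) link with $M$ transmit and $N$ receive antennas. The channel matrix $\mathbf H\in\mathbb C^{N\times M}$ is constant and is known only at the receiver. Over a block of $T$ channel uses,

$$\mathbf Y=\mathbf H\mathbf X+\mathbf Z,\qquad E\|\mathbf X\|_F^2\le MT,$$

where $\mathbf Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries and the SNR is absorbed into $\mathbf H$. The white-input (WI) mutual information is

$$I_{\rm OPT}(\mathbf H)=\ln\det(\mathbf I+\mathbf H\mathbf H^\dagger)=\sum_{j=1}^n\ln(1+\sigma_j^2),$$

where $n=\min(M,N)$ and $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $\mathbf H$. Rates are in nats per channel use unless stated otherwise.

We seek a single scheme that serves every channel with $I_{\rm OPT}(\mathbf H)\ge C$. This is the compound channel of [11], [12]. It models multicasting to all sufficiently well-connected users, some of whom have one strong spatial mode while others have several weaker ones. Its capacity is $C$.

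Our subject is the part of this capacity available to *scalar coding*, in which linear processing at both ends reduces the link to a scalar channel. For $N=1$, Narula, Trott and Wornell [2] bounded the loss by 0.833 bits using randomized beamforming. Domanovitz and Erez [1] lowered the bound to 0.39 bits by applying Alamouti modulation [3] to two randomly beamformed "virtual" antennas. Wu, Ma and So [4] obtained the same constant for multicasting. The analysis in [1] ends by asking whether more virtual antennas would help, and finds numerically that with orthogonal designs they do not.

We show that a bounded loss is possible only when $n=1$. The best guaranteed rate is

$$\frac{C}{\mathcal H_n}+O(n),\qquad \mathcal H_n=\sum_{j=1}^n\frac1j .$$

Thus at high rates scalar coding retains exactly $2/3$ of the capacity of the compound $2\times2$ channel and $12/25$ in the $4\times4$ case. The limit is attained by making the *number* of virtual antennas random, using $2j$ of them with probability proportional to $1/j$. The main work is the converse, which covers all linear modulations, including those whose block length grows with $C$.

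We then ask how much successive cancellation is needed to recover the loss. For a fixed decoding order and $C\to\infty$, we answer this exactly for $n=2$ and asymptotically, with the sharp constant, for large $n$.

Section II defines scalar coding and Section III reviews known schemes. Section IV presents the new modulation and Section V derives the matching limits. Section VI concludes, and the lemmas are proved in the Appendix.

## II. Scalar Coding

A linear space-time modulation [5] transmits

$$\mathbf X=\sum_{k=1}^Kx_k\mathbf A_k,\qquad \mathbf A_k\in\mathbb C^{M\times T},\qquad E\sum_k\|\mathbf A_k\|_F^2\le MT,$$

where the $x_k$ are i.i.d. real $\mathcal N(0,1)$ symbols. Working with real symbols allows conjugation, as in Alamouti modulation. The indices are partitioned into $L$ possibly empty layers $\mathcal L_1,\dots,\mathcal L_L$, each carrying one scalar code.

The matrices and the partition may be random. They are drawn afresh for each block and are known at both ends. Their law, and the integers $T$ and $K$, may depend on $M$, $N$ and $C$, but not on $\mathbf H$.

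The layers are decoded and subtracted in the order $1,\dots,L$. When layer $\ell$ is decoded, the symbols still present are those in $\mathcal A_\ell=\mathcal L_\ell\cup\dots\cup\mathcal L_L$. Let $\mathrm{SINR}_k$ be the signal-to-interference-plus-noise ratio of the unbiased linear MMSE estimate of $x_k$ at that stage. As in [1], performance is measured by the ergodic mutual information of the resulting scalar channel:

$$I_\ell(\mathbf H)=\frac1{2T}E\sum_{k\in\mathcal L_\ell}\ln(1+\mathrm{SINR}_k),\qquad R_\ell=\inf_{I_{\rm OPT}(\mathbf H)\ge C}I_\ell(\mathbf H).$$

Let $R^*_L(C)$ be the supremum of $R=\sum_\ell R_\ell$ over all schemes, and define the *efficiency*

$$\eta_L=\limsup_{C\to\infty}R_L^*(C)/C .$$

Our lower bounds on $\eta_L$ also hold for the limit inferior.

The case $L=1$ is the setting of [1]. A single code spans all symbols, so a symbol may be useless on one channel and useful on another. Measuring the SINR per complex symbol cannot raise the rate, because normalized mean-square errors satisfy $-\ln\frac{e_1+e_2}2\le-\frac12\ln(e_1e_2)$. Receivers that exploit lattice structure, or that iterate between decoding and equalization, are outside the model.

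We will use a determinant form of these rates. Let $\mathbf F(\mathbf H)$ be the real matrix whose $k$th column lists the real and imaginary parts of the entries of $\sqrt2\,\mathbf H\mathbf A_k$. The Gram matrix $\mathbf G=\mathbf F^{\mathsf T}\mathbf F$ is linear in $\mathbf H^\dagger\mathbf H$ and has rank at most $2T\operatorname{rank}\mathbf H$. Write $\mathbf G[\mathcal A]$ for a principal submatrix. For a fixed realization of the modulation, put

$$J(\mathcal A,\mathbf H)=\frac1{2T}\ln\det(\mathbf I+\mathbf G[\mathcal A])=\frac1TI(x_{\mathcal A};\mathbf Y\mid x_{\mathcal A^c}).$$

When the symbols in $\mathcal A$ are present, $\frac12\ln(1+\mathrm{SINR}_k)=I(x_k;\mathbf Y\mid x_{\mathcal A^c})$. The chain rule and the independence of the symbols give

$$\frac1{2T}\sum_{k\in\mathcal B}\ln(1+\mathrm{SINR}_k)\le J(\mathcal A,\mathbf H)-J(\mathcal A\setminus\mathcal B,\mathbf H),\qquad \mathcal B\subseteq\mathcal A.\tag{1}$$

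## III. Review of Known Results

### A. Randomly Beamformed and Stacked Alamouti

An Alamouti block carries two unit-power complex symbols, that is, four real ones:

$$\mathbf S=\begin{bmatrix}s_1&s_2\\-s_2^*&s_1^*\end{bmatrix}.$$

Several blocks can be sent at once [6], [7]. Combining $\nu\le n$ of them with Gaussian random beamforming, as used in [4], gives

$$\mathbf X=\mathbf B\begin{bmatrix}\mathbf S_1^{\mathsf T}&\cdots&\mathbf S_\nu^{\mathsf T}\end{bmatrix}^{\mathsf T},\tag{2}$$

where $\mathbf B$ is $M\times2\nu$ with i.i.d. $\mathcal{CN}(0,\frac1{2\nu})$ entries. Here $T=2$, and the power constraint holds with equality.

Let $\Delta=\ln2-1+\gamma\approx0.27$ nats, where $\gamma\approx0.577$ is Euler's constant. This is the 0.39-bit gap of [1]. The following is a standard zero-forcing computation.

**Lemma 1.** *Suppose that all but $j$ of the blocks in (2) have been subtracted. Then, on average over $\mathbf B$, each remaining block contributes a rate of at least*

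$$a_j=\max\{0,\ \ln(1+\sigma_j^2)-\ln n-\Delta\}.$$

### B. Layered Schemes

Foschini's D-BLAST [8] staggers the layers in time, and its universality is studied in [9]. On $n$ transmit antennas, $L$ layers occupy $L+n-1$ equal time intervals. The efficiency is $L/(L+n-1)$, so any fixed efficiency takes a number of layers linear in $n$. For one receive antenna, [10] approaches capacity by layering and dithering, with a complexity that grows with the rate.

### C. Integer Forcing

Ordentlich and Erez [11] showed that precoded integer forcing achieves $C$ up to a constant depending only on $M$. That receiver decodes integer combinations of lattice codewords. The poor performance of ordinary linear equalization on ill-conditioned channels, even after random unitary precoding, is illustrated in [12].

### D. Comparison

With one layer, no fixed value of $\nu$ in (2) does well. A single block carries at most $C/n+O(1)$ when all $n$ singular values are equal. With $\nu\ge2$, the blocks interfere on a rank-one channel and the rate stays bounded. D-BLAST with $L=1$ also has efficiency $1/n$. We are not aware of an earlier converse for this problem that covers all linear modulations.

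## IV. Harmonically Stacked Alamouti

We keep the staggering of D-BLAST, but let the step with $j$ blocks last only $1/j$. With $\mathcal H_0=0$, define

$$\nu(z)=\begin{cases}0,&z\le0,\\ j,&\mathcal H_{j-1}<z\le\mathcal H_j,\quad 1\le j\le n,\\ n,&z>\mathcal H_n.\end{cases}$$

Fix an offset $\tau>0$ and put $\Theta=\mathcal H_n+(L-1)\tau$. For each pair of channel uses, draw $u$ uniformly from $[0,\Theta]$ and set

$$\nu_\ell=\nu\big(u-(\ell-1)\tau\big)\quad(1\le\ell\le L),\qquad \nu_{L+1}=0.$$

Transmit (2) with $\nu_1$ blocks, assigning blocks $\nu_{\ell+1}+1,\dots,\nu_\ell$ to layer $\ell$. For $L=1$, this sends $j$ blocks with probability $1/(j\mathcal H_n)$.

When layer $\ell$ is decoded, $\nu_\ell$ blocks remain. Put $a_{n+1}=0$ and

$$V_\ell(r)=E\big[(\nu_\ell-\nu_{\ell+1})\,\mathbb 1\{\nu_\ell\le r\}\big].$$

Lemma 1 and summation by parts give

$$I_\ell(\mathbf H)\ge\sum_{r=1}^nV_\ell(r)\,(a_r-a_{r+1}).$$

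The sequence $a_r$ is nonincreasing. Hence, if $V_\ell(r)\ge\delta r$ for all $r\le n$, every channel with $I_{\rm OPT}\ge C$ satisfies

$$I_\ell(\mathbf H)\ge\delta\sum_{r=1}^na_r\ge\delta\big(C-n(\ln n+\Delta)\big).\tag{3}$$

To find $\delta$, let $\Lambda(z)=\int_0^z\nu$. Then $\Lambda(\mathcal H_j)=j$, so $\Lambda\le\nu$ on $(-\infty,\mathcal H_n]$. Therefore $e^{-z}\Lambda(z)$ is nondecreasing there. The range of $u-(\ell-1)\tau$ contains $[0,\mathcal H_n]$, and so

$$\Theta V_\ell(r)\ge\int_0^{\mathcal H_r}\big(\nu(z)-\nu(z-\tau)\big)\,dz=\Lambda(\mathcal H_r)-\Lambda(\mathcal H_r-\tau)\ge(1-e^{-\tau})\,r.$$

Summing (3) over the layers, we obtain for every $\tau>0$

$$R^*_L(C)\ge\frac{L(1-e^{-\tau})}{\mathcal H_n+(L-1)\tau}\big(C-n(\ln n+\Delta)\big).\tag{4}$$

For $n=L=1$, letting $\tau\to\infty$ recovers the bound $C-\Delta$ of [1].

For $n=2$ and $\tau=1$, a direct count is sharper. Here $\Theta=L+\frac12$ and $\Theta V_\ell(1)\ge1$. For $\ell<L$, the range of $u-(\ell-1)$ contains $[0,2]$, so

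$$\Theta V_\ell(2)\ge\int_0^2\big(\nu(z)-\nu(z-1)\big)\,dz=2.$$

Also $\Theta V_L(2)=\Lambda(3/2)=2$. Thus (3) holds with $\delta=1/\Theta$, and

$$R_L^*(C)\ge\frac{2L}{2L+1}\big(C-2(\ln2+\Delta)\big)\qquad(n=2).\tag{5}$$

## V. Performance Limits

Fix an arbitrary scheme. Select the $n$ transmit antennas with the smallest expected energy; their total expected energy per block is at most $nT$. Let $\mathbf U$ be an $n\times n$ Haar unitary matrix, independent of the scheme.

Let $\mathbf H_{j,\alpha}$ be the channel that applies $e^{\alpha/2}$ times the first $j$ rows of $\mathbf U$ to the selected antennas and is zero elsewhere. Its WI mutual information is $j\ln(1+e^\alpha)$, so $\mathbf H_{j,C/j}$ belongs to the compound set. Define

$$f_\ell(j,\alpha)=E\,J(\mathcal A_\ell,\mathbf H_{j,\alpha}),\qquad0\le j\le n,$$

with $f_\ell(0,\alpha)=0$ and $f_{L+1}=0$. These functions have three elementary properties.

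**(P1)** *$f_\ell$ is nondecreasing and concave in $j$.* Up to the factor $1/T$, its $j$th increment is the conditional entropy of output row $j$ given the previous rows, minus the entropy of a noise row. The rows are exchangeable, and conditioning reduces entropy. This is Han's argument [13], familiar from converses without transmitter channel knowledge [14].

**(P2)** *$f_\ell$ is convex in $\alpha$, with slope in $[0,j]$.* Indeed, $2TJ$ is a sum of at most $2jT$ terms $\ln(1+\lambda e^\alpha)$ with $\lambda\ge0$.

**(P3)** *$0\le f_\ell(j,\alpha)\le j\ln(1+e^\alpha)$.* This follows from Jensen's inequality, since $E\operatorname{tr}\mathbf G\le2jTe^\alpha$.

The next lemma is the core of the converse. Roughly, if $r$ antennas can separate many symbols linearly, then one more antenna largely repeats what they have seen.

**Lemma 2.** *For $0\le i<r<n$, every layer $\ell$ and every $\alpha$,*

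$$\begin{aligned}E\,I_\ell(\mathbf H_{r,\alpha})\le{}&f_\ell(r,\alpha)-f_{\ell+1}(i,\alpha)-(r-i)\big[f_\ell(r+1,\alpha)-f_\ell(r,\alpha)\big]\\&+(r+1)\big(4+2\ln(r+1)\big).\end{aligned}$$

For $L=1$ and $i=0$, it says that the loss of the linear receiver relative to joint decoding is at least $r$ times the gain from an additional antenna, minus a constant. The constant does not depend on $T$, $K$ or the SNR.

Put $\phi_\ell(r)=f_\ell(r,C/r)$. By (P2) and (P3),

$$\begin{aligned}(r+1)\phi_\ell(r+1)&\le rf_\ell(r+1,C/r)+f_\ell(r+1,0)\\&\le rf_\ell(r+1,C/r)+(r+1)\ln2.\end{aligned}\tag{6}$$

Combining this with Lemma 2 for $i=0$ and $\alpha=C/r$ gives

$$\frac{R_\ell}{r+1}\le\phi_\ell(r)-\phi_\ell(r+1)+4+\ln2+2\ln n.$$

The sum over $r=1,\dots,n-1$ telescopes:

$$(\mathcal H_n-1)R_\ell\le\phi_\ell(1)-\phi_\ell(n)+(n-1)(4+\ln2+2\ln n).\tag{7}$$

Next, (1) implies $R_j\le\phi_j(r)-\phi_{j+1}(r)$ for each layer $j$ and each $r$. Use $r=1$ for $j<\ell$ and $r=n$ for $j\ge\ell$. This gives

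$$R\le\phi_1(1)-\phi_\ell(1)+\phi_\ell(n).\tag{8}$$

Add (7) and (8). Since $\phi_1(1)\le C+\ln2$ and $\ln n\le2(\mathcal H_n-1)$,

$$R+(\mathcal H_n-1)R_\ell\le C+n(4+\ln2+2\ln n)\le C+5n\mathcal H_n.$$

Some layer has $R_\ell\ge R/L$. Hence, for all $M$, $N$, $L$ and $C>0$,

$$R_L^*(C)\le\frac{L}{L+\mathcal H_n-1}\,(C+5n\mathcal H_n).\tag{9}$$

For $L=1$, let $\tau\to\infty$ in (4) and use $\ln n+\Delta\le\mathcal H_n$. Together with (9), this proves the main result.

**Theorem 1.** *For scalar coding with one layer, as defined in Section II, and for all $M$, $N$ and $C>0$,*

$$\frac C{\mathcal H_n}-n\ \le\ R_1^*(C)\ \le\ \frac C{\mathcal H_n}+5n.$$

*In particular $\eta_1=1/\mathcal H_n$, and the worst-case gap to the WI mutual information can be bounded uniformly in $C$ if and only if $\min(M,N)=1$.*

Likewise, (5) and (9) settle the case $n=2$ for every number of layers.

**Theorem 2.** *If $\min(M,N)=2$ and $L$ layers are decoded in a fixed order as in Section II, then*

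$$\frac{2L}{2L+1}(C-2)\ \le\ R_L^*(C)\ \le\ \frac{2L}{2L+1}(C+15).$$

For large $n$, (4) and (9) already show that a fixed efficiency takes on the order of $\ln n$ layers. The sharp constant requires Lemma 2 with $i>0$.

**Lemma 3.** *Fix $c>1$ and $x>c-1-\ln c$. If $n\to\infty$ and $L\le(\ln n)/x$, then $\eta_L\le1/c+o(1)$, uniformly in $\max(M,N)$.*

Fix $\eta\in(0,1)$ and put $x_0=1/\eta-1+\ln\eta$.

If $0<x<x_0$, take $L=\lceil(\ln n)/x\rceil$ and $\tau=-\ln\eta$ in (4). The coefficient of $C$ tends to $(1-\eta)/(x-\ln\eta)$, which exceeds $\eta$.

If $x>x_0$, choose $c>1/\eta$ with $c-1-\ln c<x$. For large $n$, Lemma 3 gives $\eta_L<\eta$ whenever $L\le(\ln n)/x$. We have proved the following.

**Theorem 3.** *Fix $\eta\in(0,1)$. In the model of Section II, with a fixed decoding order, the least $L$ for which $\eta_L\ge\eta$ is*

$$(1+o(1))\,\frac{\ln n}{1/\eta-1+\ln\eta}\qquad\text{as }n=\min(M,N)\to\infty.$$

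As a finite example, take $n=64$ and $\tau=\ln2$. By (4), 14 layers reach efficiency $1/2$, for which D-BLAST needs 63.

## VI. Conclusion

The constant-gap guarantee of [1] does not survive a second spatial mode. With linear processing and SINR-based rates, the guaranteed fraction of the WI mutual information at high rates is exactly $1/\mathcal H_n$, and Alamouti modulation over a random number of virtual antennas attains it. With successive decoding in a fixed order, logarithmically many layers are necessary and sufficient for any fixed fraction below one. The optimal additive constants, and the exact value of $\eta_L$ for finite $n\ge3$ and $L\ge2$, are not determined here.

## VII. Appendix

### A. Proof of Lemma 1

The rate is nonnegative, so assume $\sigma_j>0$. Project the output onto the $j$ leading left singular vectors of $\mathbf H$. Scale row $i$ by $\sigma_j/\sigma_i$, and add independent noise to restore unit noise variance. These operations cannot increase the MMSE SINR. The remaining blocks now see $\sigma_j$ times a $j\times2j$ matrix with i.i.d. $\mathcal{CN}(0,\frac1{2\nu})$ entries.

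Identify a row $(a,b)$ with the quaternion $\left[\begin{smallmatrix}a&b\\-b^*&a^*\end{smallmatrix}\right]$, of squared norm $|a|^2+|b|^2$. The channel becomes $\mathbf y=\sigma_j\mathbf W\mathbf s+\mathbf z$, where $\mathbf W$ is a $j\times j$ matrix of i.i.d. isotropic Gaussian quaternions.

Choose a unit vector $\mathbf e$ that is orthogonal to the last $j-1$ columns of $\mathbf W$ and depends only on them. Then

$$\mathbf e^\dagger\mathbf y=\sigma_j(\mathbf e^\dagger\mathbf w_1)\mathbf S_1+\mathbf e^\dagger\mathbf z.$$

Here $\mathbf e^\dagger\mathbf w_1$ is distributed as an entry of $\mathbf W$, and $\mathbf e^\dagger\mathbf z$ as an entry of $\mathbf z$. Quaternion multiplication is a scaled isometry. Each of the four real symbols therefore has SINR at least $\sigma_j^2\xi$, where $2\nu\xi$ has the Gamma$(2,1)$ distribution.

We have $E\ln\xi=-\Delta-\ln\nu\le0$. By convexity of $t\mapsto\ln(1+\sigma_j^2e^t)$, the rate of the block is at least

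$$E\ln(1+\sigma_j^2\xi)\ge\ln\big(1+\sigma_j^2e^{E\ln\xi}\big)\ge\ln(1+\sigma_j^2)-\Delta-\ln n.\qquad\blacksquare$$

### B. Proof of Lemma 2

We need a Remez-type inequality. Such inequalities are classical (see, e.g., [15]), and we prove the version used here.

**Proposition 1.** *Let $m\ge2$. Let $Q$ be a homogeneous real polynomial of degree $p$ on $\mathbb R^{2m}$ that is positive on the unit sphere, and let $\mathbf v$ be uniform on that sphere. Then every unit vector $\mathbf v_0$ satisfies*

$$\ln Q(\mathbf v_0)\le E\ln Q(\mathbf v)+\frac p2(3+\ln m).$$

*Proof.* Write $\mathbf v=(t\mathbf v_0+\mathbf w)/\sqrt{1+t^2}$, where $\mathbf w$ is a unit vector orthogonal to $\mathbf v_0$. The variable $t$ is independent of $\mathbf w$ and has density $\kappa(1+t^2)^{-m}$, where

$$\kappa=\frac{\Gamma(m)}{\sqrt\pi\,\Gamma(m-\frac12)}\le\sqrt{m/\pi},\qquad Et^2=\frac1{2m-3}\le1.$$

For any complex $z$ and $s>0$ we have $\Pr(|t-z|\le s)\le2\kappa s$. Hence $E\ln|t-z|\ge-1-\ln(2\kappa)$.

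For fixed $\mathbf w$, homogeneity gives a factorization $Q(t\mathbf v_0+\mathbf w)=Q(\mathbf v_0)\prod_{j=1}^p(t-z_j)$. Therefore

$$\begin{aligned}E\ln Q(\mathbf v)&\ge\ln Q(\mathbf v_0)-p\big(1+\ln(2\kappa)\big)-\frac p2E\ln(1+t^2)\\&\ge\ln Q(\mathbf v_0)-\frac p2\Big(2+\ln\frac{8m}\pi\Big).\end{aligned}$$

The claim follows because $8/\pi<e$. $\blacksquare$

The idea for the lemma is to attenuate each symbol of the layer by roughly its typical SINR, and then apply (P1) to the attenuated modulation.

*Step 1: Reduction.* Put $m=r+1$ and $d=r-i$, so that $1\le d\le m-1$. Left multiplication by an independent $m\times m$ Haar unitary $\mathbf W$ preserves the law of the first $m$ rows of $\mathbf U$.

We may therefore condition on $\mathbf U$ and on the modulation, and absorb these $m$ rows and the factor $e^{\alpha/2}$ into the $\mathbf A_k$. It suffices to prove the inequality for a fixed modulation on $m$ antennas, with the $j$-antenna channel given by the first $j$ rows of $\mathbf W$. No power constraint will be used.

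Write $\mathcal A=\mathcal A_\ell$ and $\mathcal L=\mathcal L_\ell$. Let $\mathbf G_j$ be the Gram matrix of the symbols in $\mathcal A$ on the $j$-antenna channel. Set

$$g_j=E\ln\det(\mathbf I+\mathbf G_j),\qquad g_i'=E\ln\det\big(\mathbf I+\mathbf G_i[\mathcal A\setminus\mathcal L]\big).$$

For $k\in\mathcal L$, let

$$D_k=\exp\big(-E\ln(1+\mathrm{SINR}_k)\big)\in(0,1],$$

with the SINR evaluated on the $r$-antenna channel. We must show that

$$-\sum_{k\in\mathcal L}\ln D_k\le(d+1)g_r-dg_m-g_i'+2Tm(4+2\ln m).\tag{10}$$

*Step 2: A bound valid for every orientation.* Fix $\mathcal B\subseteq\mathcal L$ and let $\mathcal S=\mathcal A\setminus\mathcal B$. Averaging (1) gives

$$E\ln\det(\mathbf I+\mathbf G_r[\mathcal S])\le g_r+\sum_{k\in\mathcal B}\ln D_k.$$

The matrix $\mathbf G_m$ does not depend on $\mathbf W$. Let $\mathbf v^\dagger$ be the last row of $\mathbf W$, and let $\mathbf F_{\mathbf v}$ be the $2T\times|\mathcal S|$ real channel matrix of that row. Then $\mathbf G_r[\mathcal S]=\mathbf G_m[\mathcal S]-\mathbf F_{\mathbf v}^{\mathsf T}\mathbf F_{\mathbf v}$. Since $\|\mathbf v\|=1$,

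$$\det(\mathbf I+\mathbf G_r[\mathcal S])=\det(\mathbf I+\mathbf G_m[\mathcal S])\,\det\!\Big(\|\mathbf v\|^2\mathbf I_{2T}-\mathbf F_{\mathbf v}(\mathbf I+\mathbf G_m[\mathcal S])^{-1}\mathbf F_{\mathbf v}^{\mathsf T}\Big).$$

The right side is a homogeneous polynomial of degree $4T$ in the real coordinates of $\mathbf v$, and it is at least one on the unit sphere. Put $b=3+\ln m$. Proposition 1 shows that, for *every* $\mathbf W$ and every $\mathcal B\subseteq\mathcal L$,

$$\det\big(\mathbf I+\mathbf G_r[\mathcal A\setminus\mathcal B]\big)\le e^{g_r+2Tb}\prod_{k\in\mathcal B}D_k.\tag{11}$$

*Step 3: Attenuation.* Choose numbers $0<p_k\le q\le1$ for $k\in\mathcal L$, not depending on $\mathbf W$. Put $p_k=1$ for $k\in\mathcal A\setminus\mathcal L$. Let $\mathbf P=\operatorname{diag}(p_k)$ and $\tilde g_j=E\ln\det(\mathbf I+\mathbf P\mathbf G_j)$.

These are the quantities $g_j$ for the modulation $\sqrt{p_k}\,\mathbf A_k$. Since $(d+1)r=i+dm$, property (P1) gives

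$$(d+1)\tilde g_r\ge\tilde g_i+d\,\tilde g_m.\tag{12}$$

We bound the three terms using the expansion

$$\det(\mathbf I+\mathbf P\mathbf G_j)=\sum_{\mathcal S\subseteq\mathcal A}\Big(\prod_{k\in\mathcal S}p_k\Big)\det\mathbf G_j[\mathcal S],$$

all of whose terms are nonnegative. Keeping only the sets disjoint from $\mathcal L$ gives

$$\tilde g_i\ge g_i'.\tag{13}$$

For $j=m$, a nonzero minor has $|\mathcal S|\le2mT$. Its coefficient is then at least $q^{2mT}\prod_{k\in\mathcal L}(p_k/q)$. Hence

$$\tilde g_m\ge g_m+2mT\ln q+\sum_{k\in\mathcal L}\ln(p_k/q).\tag{14}$$

Finally, the determinant is affine in each $p_k$, so

$$\det(\mathbf I+\mathbf P\mathbf G_r)=\sum_{\mathcal B\subseteq\mathcal L}\ \prod_{k\in\mathcal B}(1-p_k)\prod_{k\in\mathcal L\setminus\mathcal B}p_k\ \det\big(\mathbf I+\mathbf G_r[\mathcal A\setminus\mathcal B]\big).$$

Substituting (11) yields

$$\tilde g_r\le g_r+2Tb+\sum_{k\in\mathcal L}\ln\big(p_k+(1-p_k)D_k\big).\tag{15}$$

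Together, (12)–(15) give

$$g_i'+dg_m-(d+1)g_r\le2Tm\Big(b+d\ln\frac1q\Big)+\sum_{k\in\mathcal L}\ln\Big[\Big(\frac q{p_k}\Big)^d\big(p_k+(1-p_k)D_k\big)^{d+1}\Big].\tag{16}$$

*Step 4: Choice of the attenuations.* Take

$$q^d=\frac{d^d}{(d+1)^{d+1}},\qquad p_k=\min(dD_k,\ q).$$

Then $q<1$ and $d\ln(1/q)\le1+\ln m$. We claim that each square bracket in (16) is at most $D_k$.

If $dD_k\le q$, the bracket is at most $\big(q/(dD_k)\big)^d\big((d+1)D_k\big)^{d+1}=D_k$.

Otherwise it equals $(q+(1-q)D)^{d+1}$ at $D=D_k\in[q/d,1]$. This function of $D$ is convex. It is at most $D$ at $D=q/d$ by the first case, and it equals $D$ at $D=1$. It is therefore at most $D$ on the whole interval.

Thus (16) implies (10). Dividing by $2T$ and averaging over the conditioned variables proves the lemma. $\blacksquare$

### C. Proof of Lemma 3

*Step 1: The limit $C\to\infty$.* Fix $M$, $N$ and $L$, and take a sequence of schemes with $C\to\infty$ and $R/C\to\eta_L$. By (P3) and (9), we may pass to a subsequence along which the limits

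$$\delta_\ell=\lim\frac{R_\ell}C,\qquad\psi_\ell(j,t)=\lim\frac{f_\ell(j,C/t)}C,\qquad j,t\in\{1,\dots,n\},$$

all exist. Put $\Phi_\ell(r)=\psi_\ell(r,r)\in[0,1]$. For $1\le r<n$, define

$$\begin{aligned}\beta_\ell(r)&=(r+1)\Phi_\ell(r)-r\psi_\ell(r+1,r),\\ \mu_\ell(r+1)&=r\psi_\ell(r+1,r)-(r+1)\Phi_\ell(r+1).\end{aligned}$$

These quantities vanish for $\ell=L+1$, and

$$\Phi_\ell(r)-\Phi_\ell(r+1)=\frac{\beta_\ell(r)+\mu_\ell(r+1)}{r+1}.\tag{17}$$

Property (P1) gives $0\le\beta_\ell\le1$, and (6) gives $\mu_\ell\ge0$. The slope bound in (P2) gives $\psi_\ell(r+1,r)\le\Phi_\ell(r+1)+1/r$, so $\mu_\ell\le1$.

By (P2), the function $t\mapsto tf_\ell(i,C/t)$ is convex, being the perspective of a convex function. Hence, for $2\le i<r$,

$$r\psi_\ell(i,r)\ge i\Phi_\ell(i)-(r-i)\mu_\ell(i).$$

Apply Lemma 2 with $\alpha=C/r$, multiply by $r/C$, and pass to the limit. Use the last inequality for layer $\ell+1$, together with the identity $r[\psi_\ell(r+1,r)-\Phi_\ell(r)]=\Phi_\ell(r)-\beta_\ell(r)$. After division by $i$, the result is

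$$\frac ri\,\delta_\ell\le\Phi_\ell(r)-\Phi_{\ell+1}(i)+\Big(\frac ri-1\Big)\big[\beta_\ell(r)+\mu_{\ell+1}(i)\big],\qquad2\le i<r<n.\tag{18}$$

*Step 2: Summation along a random path.* Choose $\varepsilon>0$ so small that $s=(1+2\varepsilon)(c-1)$ satisfies $(s-\ln c)/x\le1-4\varepsilon$. Note that $s>\ln c$.

Let $w=\varepsilon\ln n$, and draw $y_1$ from the symmetric triangular density on $[w,3w]$. Set

$$y_\ell=y_1+(\ell-1)(s-\ln c),\qquad i_\ell=\lfloor e^{y_\ell}\rfloor,\qquad r_\ell=\lfloor e^{y_\ell+s}\rfloor.$$

For large $n$, the indices $i_1,\dots,i_{L+1}$ and $r_1,\dots,r_L$ all lie in $[n^\varepsilon-1,n)$. Moreover, $r_\ell/i_{\ell+1}=c+o(1)$ uniformly.

Sum (18) over $\ell$ with $(r,i)=(r_\ell,i_{\ell+1})$. Using $\Phi_1\le1$ and $\mu_1\ge0$, we obtain

$$(c-o(1))\,\eta_L\le1+\sum_{\ell=1}^LE\Big[c'\big(\beta_\ell(r_\ell)+\mu_\ell(i_\ell)\big)-\big(\Phi_\ell(i_\ell)-\Phi_\ell(r_\ell)\big)\Big],\tag{19}$$

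where $c'=c-1+o(1)$ is deterministic. It remains to show that each term of the sum is at most $O(w^{-2})$.

*Step 3: Cancellation.* Fix $\ell$. By (17),

$$E\big[\Phi_\ell(i_\ell)-\Phi_\ell(r_\ell)\big]=\sum_{j=1}^{n-1}\frac{\pi_j}{j+1}\big(\beta_\ell(j)+\mu_\ell(j+1)\big),\tag{20}$$

where

$$\pi_j=\Pr(i_\ell\le j<r_\ell)=\Pr\big(\ln(j+1)-s\le y_\ell<\ln(j+1)\big).$$

Let $\mathcal E$ be the event that $y_1$ is at distance at least $b_0=(s+1)(1+\varepsilon)/\varepsilon$ from both ends of $[w,3w]$. For large $n$, $\Pr(\mathcal E^c)=b_0^2/w^2$. At any value of $y_\ell$ consistent with $\mathcal E$, its density is at most $1+\varepsilon$ times its density at any point within distance $s+1$.

Each of the events $\{r_\ell=j\}$ and $\{i_\ell=j+1\}$ confines $y_\ell$ to an interval of length at most $1/j$. Every point of that interval is within $s+1$ of every point of the interval defining $\pi_j$. Consequently,

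$$\max\big\{\Pr(r_\ell=j,\ \mathcal E),\ \Pr(i_\ell=j+1,\ \mathcal E)\big\}\le\frac{(1+\varepsilon)\,\pi_j}{sj}.$$

Only $j\ge n^\varepsilon-2$ can occur, and $c'(1+\varepsilon)/s\to(1+\varepsilon)/(1+2\varepsilon)<1$. So for large $n$, multiplying either probability by $c'$ gives at most $\pi_j/(j+1)$.

Since $\beta_\ell$ and $\mu_\ell$ are nonnegative, the contribution of $\mathcal E$ to $E[c'(\beta_\ell(r_\ell)+\mu_\ell(i_\ell))]$ is at most (20). The contribution of $\mathcal E^c$ is at most $2c'b_0^2/w^2$. Substituting in (19),

$$(c-o(1))\,\eta_L\le1+O\big(L/\ln^2n\big)=1+o(1).$$

No estimate depends on $\max(M,N)$. $\blacksquare$
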